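# Learning to Act from Corrupted Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of learning to act in stochastic partially observable worlds when the teacher may be randomized and an adversary may forge examples. For a finite class $H$ of strategies and a fraction $\eta<\epsilon<1$ of forged runs, $\ln(|H|/\delta)/\mathrm{kl}(\eta\|\epsilon)$ genuine runs suffice to come within $\epsilon$ of the teacher's quality with probability $1-\delta$. Here $\mathrm{kl}$ is the binary relative entropy. The bound does not depend on the world or the length of runs, and forged runs may be the majority. We show that no algorithm improves the noise threshold or, as $|H|$ grows, the leading constant. The result contains Khardon's Occam theorem for action strategies and answers his questions about randomized strategies and noise. We also find the exact threshold when genuine runs can be deleted.

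**Keywords:** learning to act, stochastic domains, randomized strategies, malicious noise, Occam algorithms, lower bounds

## 1. Introduction

We study supervised learning of action strategies from examples that cannot be trusted. The setting is that of Khardon (1999). A learner sees runs of a teacher in an unknown stochastic world, and must produce a strategy whose *quality*, the probability of achieving the goal, is within $\epsilon$ of the teacher's. Theorem 3.1 of that paper states that if the teacher belongs to a finite class $H$ of deterministic strategies, then with probability $1-\delta$ any member of $H$ consistent with $\frac1\epsilon\ln\frac{|H|}{\delta}$ runs will do. Khardon asks whether a version of this holds for randomized strategies, or for noisy examples.

Later work gives partial answers. Foster, Block, and Misra (2024) treat randomized teachers by maximum likelihood, using order $\epsilon^{-2}\ln(|H|/\delta)$ clean runs in the worst case. The estimator analyzed by Rohatgi et al. (2025) also tolerates a perturbed distribution of runs. Its guarantee is in squared Hellinger distance, so for noise rate $\eta$ and $m$ runs it bounds the loss in quality by order $\sqrt{\eta+\ln(|H|/\delta)/m}$. Blanc (2026) finds the optimal error under adversarial noise for binary concepts, which correspond to deterministic teachers taking a single action.

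We answer the two questions together. Write

$$\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},$$

with $0\ln 0=0$. Suppose that an adversary inspects $m$ runs of a randomized teacher and adds runs of its own, which form a fraction at most $\eta$ of the result. We show that for every $\eta<\epsilon<1$,

$$m\ \ge\ \frac{\ln(|H|/\delta)}{\mathrm{kl}(\eta\|\epsilon)}$$

is sufficient. In particular, the loss in quality can be kept to

$$\eta+\sqrt{\frac{2\eta\ln(|H|/\delta)}{m}}+\frac{2\ln(|H|/\delta)}{m}.$$

Since $\mathrm{kl}(0\|\epsilon)\ge\epsilon$, the endpoint $\eta=0$ gives the original sample size, now for randomized teachers. At the other extreme, suppose that nine runs out of ten are forged and the teacher always succeeds. Then $49\ln(|H|/\delta)$ genuine runs give quality $1/20$, and any quality below $1/10$ can be reached with more runs.

The learner does not try to identify the teacher, which is impossible at such noise rates. It uses the fact that a run shows whether the goal was achieved, and it solves a zero-sum game against all possible accounts of which runs are genuine and who produced them. The solution is a mixture of members of $H$.

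There are thus two main contributions. One is the learning theorem above. The other is a pair of lower bounds that hold for all algorithms. For fixed $\eta,\epsilon,\delta$, the worst-case number of genuine runs required is $(1+o(1))\ln|H|/\mathrm{kl}(\eta\|\epsilon)$ as $|H|$ grows. When $\eta>\epsilon$, arbitrarily large samples are insufficient. These results concern the number of examples; our algorithm takes time polynomial in $|H|$ rather than in $\ln|H|$.

Section 2 gives the model, Section 3 the learning result, and Section 4 the lower bounds. Sections 5 and 6 discuss rule-based strategies and implementation. Sections 7 and 8 cover related work and open problems.

## 2. The model

Imagine a public archive of recorded plays of a game. Some were contributed by a good player, who sometimes tosses a coin before moving. The rest were contributed by a prankster, who first read all the honest records. The prankster's records may show impossible events and wins that never happened, and they may outnumber the honest ones. You do not know the rules of the game and may not practice. You know only a class of strategies that contains the good player's. How well can you play after reading the archive?

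### *2.1. Acting*

There are a finite set of measurements, a finite set $O$ of actions, and a time limit $N$. We include the goal in the measurement, so a measurement determines whether the goal is satisfied.

*Definition 2.1* (*run*). A *history* is a sequence $x^0,o^1,x^1,\ldots,o^j,x^j$ of alternating measurements and actions. A *run* is a history that stops when the goal is first satisfied, or after $N$ actions if this does not happen. It is *successful* if its last measurement satisfies the goal.

*Definition 2.2* (*strategy*). A *strategy* $s$ assigns a distribution $s(\cdot\mid u)$ on $O$ to each history $u$. For a run $R$, let

$$p_s(R)=\prod_j s(o^j\mid x^0,o^1,\ldots,x^{j-1}).$$

This covers deterministic and randomized strategies, with or without internal state.

*Definition 2.3* (*world*). A *world* specifies a distribution for $x^0$, and a distribution for the next measurement given any history and action.

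Partially observable Markov decision processes, with a distribution on initial states and goals, are worlds in this sense. Let $W(R)$ be the product of the world's conditional probabilities along $R$. Then

$$\mathrm{Prob}[\text{a random run of } s \text{ equals } R]=W(R)\,p_s(R). \tag{1}$$

The learner can evaluate $p_s(R)$ for $s\in H$, but it does not know $W$.

*Definition 2.4* (*quality*). The *quality* $Q(s)$ is the probability that a random run of $s$ is successful.

For a distribution $w$ on $H$, the *mixture* $s_w$ draws $s$ from $w$ at the start of a run and then follows it. This is again a strategy, and $Q(s_w)=\sum_s w_sQ(s)$.

### *2.2. Learning*

*Definition 2.5* (*corrupted sample*). Let $1\le k\le\min(m,n)$. An $(m,k,n)$-*sample* of a teacher $t$ is produced as follows. First, $m$ independent random runs $R_1,\ldots,R_m$ of $t$ are drawn. An adversary, who knows these runs, $t$, the world and the learning algorithm, keeps $k$ of them and adds $n-k$ arbitrary runs. It presents the result $Z_1,\ldots,Z_n$ in any order. The *noise rate* of the sample is

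$$1-\frac{k^2}{mn}.$$

When $k=m$ the adversary only inserts, and the noise rate is the fraction of forged runs. This is a strong form of malicious noise (Valiant, 1985; Kearns & Li, 1993). When $n=m$ and $k=(1-\nu)m$, the adversary replaces a fraction $\nu$ of the runs, as in nasty noise (Bshouty, Eiron, & Kushilevitz, 2002). The noise rate is then $2\nu-\nu^2$. Theorems 3.3 and 4.2 together justify this way of combining deletions and insertions.

*Definition 2.6* (*learning*). An algorithm $(\epsilon,\delta)$-*learns to act* for $H$ from $(m,k,n)$-samples if, for every $t\in H$, every world and every adversary, with probability at least $1-\delta$ it outputs a strategy $s$ with $Q(t)-Q(s)\le\epsilon$.

The output need not belong to $H$, and the definition places no limit on running time.

## 3. Learning action strategies

This section proves the upper bound. We need a substitute for consistency that makes sense for randomized strategies, and a way to use it without knowing which runs are genuine.

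Define the *score* of a strategy on a run by

$$\ell_s(R)=\begin{cases}p_s(R)&\text{if } R \text{ is successful},\\ 1&\text{otherwise.}\end{cases}$$

A change of measure shows that a strategy of low quality tends to score less than the teacher.

**Lemma 3.1.** *Let $R$ be a random run of $t$. Then $\ell_t(R)>0$ with probability one, and for every strategy $s$,*

$$E\left[\frac{\ell_s(R)}{\ell_t(R)}\right]\le 1-Q(t)+Q(s).$$

**Proof:** The first claim follows from (1). Unsuccessful runs contribute $1-Q(t)$ to the expectation. By (1), successful runs contribute the sum of $W(R)p_s(R)$ over successful $R$ with $p_t(R)>0$. This sum is at most $Q(s)$. □

Fix a sample $Z_1,\ldots,Z_n$. An *explanation* is a pair $(h,G)$, where $h\in H$ and $G$ is a set of $k$ indices such that $\ell_h(Z_i)>0$ for all $i\in G$. It represents the claim that $h$ is the teacher and $G$ lists the genuine runs. For a parameter $\beta>0$, the *payoff* of $s\in H$ against this explanation is

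$$M(s;h,G)=\sum_{i\in G}\ln\left(1+\beta\,\frac{\ell_s(Z_i)}{\ell_h(Z_i)}\right).$$

There may be no single strategy with a high payoff against all explanations, but there is always such a mixture. The reason is that two explanations drawn from the same distribution overlap, and on the overlap at least one does well against the other.

**Lemma 3.2.** *For every $\beta>0$ and every sample that has an explanation, there is a distribution $w$ on $H$ such that*

$$\sum_{s\in H}w_s\,M(s;h,G)\ \ge\ \frac{k^2}{n}\ln(1+\beta)\qquad\text{for every explanation }(h,G). \tag{2}$$

**Proof:** The payoffs define a finite zero-sum game. By the minimax theorem, it suffices to give, for each distribution $\mu$ on explanations, a random member of $H$ whose expected payoff against $\mu$ is at least the right side of (2).

Draw $(h,G)$ and $(h',G')$ independently from $\mu$, and play $h'$. For $i\in G\cap G'$, the ratio $y=\ell_{h'}(Z_i)/\ell_h(Z_i)$ is positive and finite, and

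$$(1+\beta y)(1+\beta/y)=1+\beta(y+1/y)+\beta^2\ \ge\ (1+\beta)^2.$$

Every term of a payoff is nonnegative, so we can drop the indices outside $G\cap G'$ to obtain

$$M(h';h,G)+M(h;h',G')\ \ge\ 2\,|G\cap G'|\ln(1+\beta).$$

The two terms on the left have the same expectation. Let $q_i=\mathrm{Prob}[i\in G]$. Since $\sum_i q_i=k$, the Cauchy–Schwarz inequality gives $E|G\cap G'|=\sum_i q_i^2\ge k^2/n$. Hence $E\,M(h';h,G)\ge (k^2/n)\ln(1+\beta)$. □

The algorithm is given in Table 1.

*Table 1.* The algorithm *learn-mixture*.

```
Input: runs Z_1, ..., Z_n, an integer k, and 0 ≤ η < ε < 1.

If η = 0:
    Output any h in H that maximizes the product of its scores.

If η > 0:
    Define β by  1 + β = (1 − η)ε / (η(1 − ε)).
    Find any distribution w on H that satisfies (2).
    Output the mixture s_w.
```

**Theorem 3.3.** *Let $H$ be a finite class of possibly randomized strategies, and let $0\le\eta<\epsilon<1$ and $0<\delta<1$. If $1-k^2/(mn)\le\eta$ and*

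$$m\ \ge\ \frac{\ln(|H|/\delta)}{\mathrm{kl}(\eta\|\epsilon)},$$

*then* learn-mixture *$(\epsilon,\delta)$-learns to act for $H$ from $(m,k,n)$-samples.*

**Proof:** Let $R_1,\ldots,R_m$ be the runs before corruption. For $s\in H$ put

$$\rho_s=1-Q(t)+Q(s),\qquad Y_{s,j}=\frac{\ell_s(R_j)}{\ell_t(R_j)}.$$

For fixed $s$ the variables $Y_{s,j}$ are independent and nonnegative. By Lemma 3.1 each has expectation at most $\rho_s$.

Suppose first that $\eta=0$, so that $k=m=n$. The output $h$ satisfies $\prod_jY_{h,j}\ge1$. If $Q(t)-Q(s)>\epsilon$, then Markov's inequality gives

$$\mathrm{Prob}\Big[\prod_jY_{s,j}\ge1\Big]\le(1-\epsilon)^m=e^{-m\,\mathrm{kl}(0\|\epsilon)}\le\frac{\delta}{|H|}.$$

A union bound completes this case.

Now let $\eta>0$. We have $\beta>0$ because $\eta<\epsilon$. Also $1+\beta(1-\epsilon)=\epsilon/\eta$, and therefore

$$(1-\eta)\ln(1+\beta)-\ln\big(1+\beta(1-\epsilon)\big)=\mathrm{kl}(\eta\|\epsilon). \tag{3}$$

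The expectation of $\prod_j(1+\beta Y_{s,j})$ is at most $(1+\beta\rho_s)^m$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{j=1}^m\ln(1+\beta Y_{s,j})\ \le\ m\ln(1+\beta\rho_s)+\ln\frac{|H|}{\delta}\qquad\text{for all }s\in H. \tag{4}$$

This event depends only on the runs before corruption. We show that when it holds the algorithm succeeds, whatever the adversary does.

Let $G$ be the set of positions of the $k$ runs that were kept. With probability one, $(t,G)$ is an explanation, so by Lemma 3.2 the algorithm finds some $w$. The payoff $M(s;t,G)$ consists of $k$ of the nonnegative terms on the left side of (4), and so it is at most the right side.

Let $\bar\rho=\sum_sw_s\rho_s=1-Q(t)+Q(s_w)$. Using $k^2/n\ge(1-\eta)m$ and (2), and then (4) and the concavity of the logarithm, we get

$$(1-\eta)\,m\ln(1+\beta)\ \le\ \sum_sw_sM(s;t,G)\ \le\ m\ln(1+\beta\bar\rho)+\ln\frac{|H|}{\delta}.$$

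Divide by $m$. The bound on $m$ and identity (3) give

$$\ln(1+\beta\bar\rho)\ \ge\ (1-\eta)\ln(1+\beta)-\mathrm{kl}(\eta\|\epsilon)\ =\ \ln\big(1+\beta(1-\epsilon)\big).$$

Thus $\bar\rho\ge1-\epsilon$, that is, $Q(t)-Q(s_w)\le\epsilon$. □

If $H$ is deterministic and $\eta=0$, all scores are $0$ or $1$, and every consistent strategy maximizes their product. Khardon's theorem is therefore a special case, including its freedom to use any consistent strategy.

For a more explicit bound, note that

$$\mathrm{kl}(\eta\|\epsilon)=\int_\eta^\epsilon\frac{z-\eta}{z(1-z)}\,dz\ \ge\ \frac{(\epsilon-\eta)^2}{2\epsilon}.$$

So $\frac8\epsilon\ln\frac{|H|}{\delta}$ runs suffice whenever $\eta\le\epsilon/2$. Also, with $\lambda=\ln(|H|/\delta)/m$, the value $\epsilon=\eta+\sqrt{2\eta\lambda}+2\lambda$ satisfies $(\epsilon-\eta)^2\ge2\epsilon\lambda$. This gives the loss stated in the introduction.

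When the teacher rarely succeeds, a multiplicative guarantee is more useful.

**Corollary 3.4.** *Suppose that $Q(t)>0$ and that $R_1,\ldots,R_m$ are independent runs of $t$ conditioned on success. Under the other assumptions of Theorem 3.3, with probability at least $1-\delta$ the output has quality at least $(1-\epsilon)Q(t)$.*

**Proof:** The calculation in Lemma 3.1 now gives $E\,Y_{s,j}\le Q(s)/Q(t)$. Repeat the proof of the theorem with $\rho_s=Q(s)/Q(t)$. □

The bound can also be made to depend on the description length of the teacher alone.

**Corollary 3.5.** *For every positive probability distribution $\pi$ on $H$, there is an algorithm for which Theorem 3.3 holds with $1/\pi(t)$ in place of $|H|$.*

**Proof:** For $\eta=0$, maximize $\pi(h)\prod_i\ell_h(Z_i)$. A strategy $s$ with $Q(t)-Q(s)>\epsilon$ is then output with probability at most $(1-\epsilon)^m\pi(s)/\pi(t)$, and we sum over $s$.

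For $\eta>0$, add $\ln\pi(s)-\ln\pi(h)$ to $M(s;h,G)$. The added terms cancel in $M(h';h,G)+M(h;h',G')$, so Lemma 3.2 still holds. In the union bound, allow probability $\pi(s)\delta$ for $s$. The modified payoff against $(t,G)$ is then at most $m\ln(1+\beta\rho_s)+\ln\frac1{\pi(t)\delta}$, and the rest of the proof is unchanged. □

## 4. Limits on learning

We next show that neither the noise tolerance nor the sample size can be improved. Both proofs use one family of problems, with runs of a single step. The lower bounds therefore leave no role for long runs or hidden state in the worst case.

### *4.1. The window problem*

Fix integers $K\ge1$ and $1\le b\le A$, and a probability $\sigma$. Put $p=b/A$. The actions are the residues modulo $A$. The initial measurement consists of a uniformly random vector $x\in\mathbb Z_A^K$ and an independent flag, which is *hard* with probability $\sigma$ and *easy* otherwise. The *window* $I$ is $\{0,\ldots,b-1\}$ on easy instances and $\{0\}$ on hard ones.

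There are $K$ strategies and $K$ worlds. Strategy $h_j$ chooses uniformly among the actions $o$ with $o-x_j\in I$. In world $W_j$, the goal is achieved exactly when $o-x_j\in I$, and the final measurement reports only whether it was. Write $Q_j$ for quality in $W_j$. We always pair teacher $h_j$ with world $W_j$, so the teacher has quality $1$.

A uniformly random action has quality $\bar p=(1-\sigma)p+\sigma/A$. No strategy can do noticeably better in many of the worlds at once.

**Lemma 4.1.** *Let $\rho>\bar p$. For every strategy $s$, the number of indices $j$ with $Q_j(s)\ge\rho$ is at most $r_0=A/(4(\rho-\bar p)^2)$.*

**Proof:** Let $J$ be the set of these indices, and assume it is nonempty. For each action $o$, let $f_o$ be the fraction of $j\in J$ with $o-x_j\in I$. Given the flag, $f_o$ has mean $|I|/A$ and variance at most $1/(4|J|)$, since the $x_j$ are independent. Hence

$$\rho\le\frac1{|J|}\sum_{j\in J}Q_j(s)\le E\max_of_o\le\bar p+\Big(\sum_oE\big(f_o-|I|/A\big)^2\Big)^{1/2}\le\bar p+\sqrt{\frac{A}{4|J|}}.\qquad\square$$

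It is convenient to replace samples by binary matrices. The *pattern* of an easy run $(x,o)$ is the vector in $\{0,1\}^K$ whose $j$th entry indicates whether $o-x_j\in I$. An easy run of $h_j$ in $W_j$ is uniform over the pairs $(x,o)$ with $o-x_j\in I$. This has two consequences.

- Its pattern has a $1$ in position $j$, and independent Bernoulli($p$) entries elsewhere.
- Given its pattern, the run is uniform over the pairs with that pattern, regardless of $j$.

Our adversaries look only at flags and patterns, and keep only easy runs. To forge a run, they choose a pattern, draw a uniform pair with that pattern, and mark it easy and successful. The sample is then generated from its $n\times K$ matrix of patterns by a procedure that does not depend on $j$. We may therefore treat the learner as a randomized function of this matrix.

### *4.2. The noise threshold*

**Theorem 4.2.** *Let $k\to\infty$ with $k/m\to u>0$ and $k/n\to v>0$. Let $0<\epsilon<1-uv$ and $0<\delta<1$. There is a fixed finite class $H$ such that, for all sufficiently large $k$, no algorithm $(\epsilon,\delta)$-learns to act for $H$ from $(m,k,n)$-samples.*

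**Proof:** Put $\rho=1-\epsilon>uv$. If $v=1$ take $p=1$, and otherwise take a rational $p\in(v,1)$. If $u=1$ take $\sigma=0$, and otherwise take $\sigma\in(0,1-u)$. By choosing $p$ close to $v$, $\sigma$ close to $1-u$, and a large denominator $A$ for $p$, we ensure that $\bar p<\rho$. Take $K>2r_0/(1-\delta)$, and choose the teacher's index $j$ uniformly.

The adversary draws a vector $c$ of $n$ independent Bernoulli($p$) bits. With probability tending to one, $c$ has at least $k$ ones and at least $k$ genuine runs are easy. In that case it keeps the first $k$ easy runs and places them at the positions of the first $k$ ones of $c$. In every other row $i$, it forges a pattern with entry $c_i$ in column $j$ and independent Bernoulli($p$) entries elsewhere. In the remaining case it acts arbitrarily.

The resulting matrix is within total variation distance $o(1)$ of a matrix of independent Bernoulli($p$) entries, which is independent of $j$. By Lemma 4.1, the learner reaches quality $\rho$ with probability at most $r_0/K+o(1)<1-\delta$. The same bound then holds for at least one fixed $j$. □

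In particular, the optimal limiting loss is $\eta$ when a fraction $\eta$ of the sample is inserted, and $2\nu-\nu^2$ when a fraction $\nu$ is replaced.

### *4.3. The number of examples*

When $\eta<\epsilon$ the teacher cannot be hidden completely. With few genuine runs, however, some other strategies fit about a fraction $1-\eta$ of them by chance. The adversary can forge runs that make these strategies look exactly as good as the teacher. Such a chance fit has probability roughly $e^{-m\,\mathrm{kl}(\eta\|\epsilon)}$, which leads to the following bound.

**Theorem 4.3.** *Fix $0\le\eta<\epsilon<1$ and $\gamma,\delta\in(0,1)$. For every sufficiently large $K$ there is a class $H$ of $K$ strategies with the following property. If*

$$1\le m\le(1-\gamma)\frac{\ln K}{\mathrm{kl}(\eta\|\epsilon)},\qquad n=\left\lfloor\frac{m}{1-\eta}\right\rfloor,$$

*then no algorithm $(\epsilon,\delta)$-learns to act for $H$ from $(m,m,n)$-samples.*

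The proof is in the Appendix. Together with Theorem 3.3 it gives:

**Corollary 4.4.** *Fix $0\le\eta<\epsilon<1$ and $0<\delta<1$. Let $m^*(K)$ be the least $m$ such that every class of $K$ strategies has an algorithm that $(\epsilon,\delta)$-learns to act from $(m,m,\lfloor m/(1-\eta)\rfloor)$-samples. Then*

$$\lim_{K\to\infty}\frac{m^*(K)}{\ln K}=\frac1{\mathrm{kl}(\eta\|\epsilon)}.$$

## 5. Learning rule-based strategies

Khardon applies his theorem to priority lists of condition-action rules. Bounding the size of conditions and the arity of predicates makes the number $r$ of possible rules polynomial in the size of the vocabulary.

We can now allow such rules to fire at random. A *randomized priority list* orders the $r$ rules and gives each a probability in $\{0,1/q,\ldots,1\}$. At each step the list is scanned, and each rule whose condition holds fires with its probability. The first rule to fire chooses the action, and a default action is taken if none does. Deterministic lists are the case $q=1$.

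There are at most $r!\,(q+1)^r\le(r(q+1))^r$ such lists, so Theorem 3.3 gives:

**Corollary 5.1.** *Randomized priority lists can be $(\epsilon,\delta)$-learned from samples of noise rate at most $\eta<\epsilon$, provided that*

$$m\ \ge\ \frac{r\ln(r(q+1))+\ln(1/\delta)}{\mathrm{kl}(\eta\|\epsilon)}.$$

Unlike Khardon's results for clean deterministic lists, this does not come with a polynomial time algorithm.

## 6. Practical considerations

For an adversary that only inserts, the learner need not know the noise rate. Given $n,\epsilon,\delta$, it can choose the least integer $k$ with $(1-\epsilon)n<k\le n$ and $k\cdot\mathrm{kl}(1-k/n\,\|\,\epsilon)\ge\ln(|H|/\delta)$, and set $\eta=1-k/n$. A sample with at least $k$ genuine runs is a $(k,k,n)$-sample, since genuine runs after the first $k$ can be attributed to the adversary. This choice therefore works whenever Theorem 3.3 applies to the true parameters.

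The same observation covers the usual malicious model, in which each of $n$ examples is forged independently with probability $\eta_0<\eta$. Take $m=k=\lceil(1-\eta)n\rceil$. By the Chernoff bound, the possibility of too few genuine runs adds at most $e^{-n\,\mathrm{kl}(\eta\|\eta_0)}$ to the failure probability.

Although (2) has exponentially many constraints, they need not be listed. For each $h$ that occurs in an explanation, they bound the sum of the $k$ smallest among at most $n$ linear functions $c_i(w)$. That sum equals

$$\max_\tau\Big(k\tau-\sum_i\max(0,\tau-c_i(w))\Big).$$

Hence $w$ is a solution of a linear program with $O(n|H|)$ variables and constraints.

Finally, the output can be made concise. Draw $T$ strategies independently from $w$ and mix them uniformly. By Hoeffding's inequality, this loses more than $\gamma$ in quality with probability at most $e^{-2T\gamma^2}$.

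## 7. Related work

### *7.1. Occam algorithms*

Khardon (1999) extended the argument of Blumer et al. (1987) to stochastic worlds, following the work of Tadepalli and Natarajan (1996) on deterministic ones. He also suggested training on successful runs only, and our score builds on that suggestion.

For clean traces of deterministic sequence generators, $\ln|H|$ can be replaced by a combinatorial dimension, with no dependence on the length of traces (Hanneke, Mehalel, & Moran, 2026; Li, 2026; Altabaa, Lafferty, & Montasser, 2026). In that setting those bounds can be smaller than ours. They do not cover randomized teachers or forged examples.

### *7.2. Imitation and reinforcement learning*

Foster et al. (2024) show that their $\epsilon^{-2}$ dependence for randomized teachers is necessary in general. This is compatible with Theorem 3.3 because their learner does not observe rewards, while in Khardon's model success is visible in the run.

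Lemma 3.1 is the importance sampling identity that underlies reward-weighted likelihood methods (Dayan & Hinton, 1997). The case $\eta=0$ of our theorem simply combines it with a standard likelihood ratio argument (Barron & Cover, 1991). Russo (2026) studies imitation of successful runs and bounds the error in success probability by a square root of the excess logarithmic loss.

Rohatgi et al. (2025) handle misspecification using the $\rho$-estimators of Baraud, Birgé, and Sart (2017), which, like our payoff, compare likelihoods in pairs. Liu et al. (2022) allow fewer than half of the state-action pairs to be corrupted. Sriraman et al. (2026) and Lee, Gil, and Kang (2026) study noise that acts on each action separately. Such noise may affect nearly every long run, and our results do not address that regime.

### *7.3. Learning with adversarial noise*

For binary concepts under malicious noise, the optimal error of deterministic hypotheses is $\eta/(1-\eta)$ (Kearns & Li, 1993). Theorem 3.3 would therefore be false if the output had to be a single member of $H$.

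Cesa-Bianchi et al. (1999) showed that randomized hypotheses help. Blanc (2026) proved that their optimal error is $\eta/(2(1-\eta))$ for malicious noise and $3\nu/2$ for nasty noise. At small rates these are below our thresholds, and we do not improve on them in that special case. Theorem 4.2 shows that they cannot be attained for general randomized teachers.

Our use of a minimax argument against all possible targets is also the approach of Blanc. The new ingredient in the upper bound is the logarithmic payoff, which handles unbounded likelihood ratios and loses nothing in either the symmetrization or the concentration step.

### *7.4. Other techniques*

Answering a distribution with an independent copy of itself is familiar from maximal and stable lotteries (Fishburn, 1984; Cheng et al., 2020). Overlap arguments for candidate sets of genuine points appear in list-decodable learning, where most of the data may be forged (Charikar, Steinhardt, & Valiant, 2017; Karmalkar, Klivans, & Kothari, 2019). Averaging an exponential moment bound over a mixture, and tuning it to obtain $\mathrm{kl}$, is the PAC-Bayesian method (Catoni, 2007). The hiding of a planted column in the Appendix is a soft covering argument (Wyner, 1975; Han & Verdú, 1993).

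## 8. Conclusions

The Occam theorem for action strategies extends to randomized teachers and adversarial examples. The only change in the sample size is that $\epsilon$ is replaced by $\mathrm{kl}(\eta\|\epsilon)$. The resulting noise threshold is exact for every combination of insertions and deletions, and the coefficient of $\ln|H|$ is exact for insertions.

Several questions remain. We have not determined the best coefficient of $\ln(1/\delta)$, or of $\ln|H|$ when runs are deleted. Our algorithm is given a target $\epsilon$, and we do not know whether a single output can attain the optimal loss for all noise rates at once. It would also be useful to find classes of rule-based strategies for which (2) can be solved, even approximately, in time polynomial in the number of rules.

## Appendix

### *A. Proof of Theorem 4.3*

Put $a=1-\eta$, $\rho=1-\epsilon$, and $D=\mathrm{kl}(a\|\rho)=\mathrm{kl}(\eta\|\epsilon)>0$. By continuity there is a rational $p=b/A\in(0,\rho)$ with

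$$(1-\gamma)\,\mathrm{kl}(a\|p)\le(1-\gamma/2)\,D. \tag{5}$$

We use the window problem with this $p$ and with $\sigma=0$. Let $r_0$ be given by Lemma 4.1, and fix an integer $r>2r_0/(1-\delta)$. None of these choices depends on $K$ or $m$. Select $r$ disjoint blocks of $\kappa=\lfloor K/r\rfloor$ columns each. We write $d$ for total variation distance.

We first describe an ideal experiment in which the learner fails, and then show that an adversary can nearly reproduce it.

*The ideal experiment.* Choose one *special* column uniformly and independently in each block. Form an $n\times K$ matrix $B$ in which each special column is the indicator of an independent uniform $m$-subset of the rows. All other entries are independent Bernoulli($p$). Finally, choose the teacher's index $j$ uniformly among the $r$ special columns.

Given $B$ and the special columns, $j$ is uniform among them and independent of the learner's output $s$. By Lemma 4.1,

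$$\mathrm{Prob}[Q_j(s)\ge\rho]\le r_0/r<(1-\delta)/2. \tag{6}$$

*The adversary.* Let $C$ be the $m\times K$ submatrix of $B$ formed by the rows with a $1$ in column $j$, in their original order. Let $C^*$ be the pattern matrix of $m$ independent runs of $h_j$.

Let $\mu$ be the law of $m$ independent Bernoulli($p$) bits. Let $\mu'$ be the law of the indicator of a uniform $m$-subset of $n$ rows, restricted to $m$ fixed rows. Define two laws for an $m\times\kappa$ block with independently drawn columns. Under $P_0$ all columns are drawn from $\mu$. Under $P_1$ one uniformly chosen column is drawn from $\mu'$ and the rest from $\mu$.

Condition on $j$. In both $C$ and $C^*$, column $j$ consists of ones. In both, the other columns of its block and the columns outside all blocks are independent with law $\mu$. The remaining $r-1$ blocks are independent of these columns and of each other. They have law $P_1$ in $C$ and law $P_0$ in $C^*$. Therefore

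$$d\big((j,C),(j,C^*)\big)\le r\,d(P_0,P_1).$$

In the real experiment, draw $j$ with its ideal marginal distribution and draw $C^*$. The adversary samples $B$ from its ideal conditional law given $j$ and $C=C^*$, acting arbitrarily if that condition has probability zero. This only inserts $n-m$ rows into $C^*$, so it is a legal corruption. Applying the same random map to two distributions does not increase their distance. By (6), the learner thus succeeds in the real experiment with probability less than

$$(1-\delta)/2+r\,d(P_0,P_1). \tag{7}$$

It remains to show that $d(P_0,P_1)\to0$ as $K\to\infty$, uniformly over the allowed values of $m$.

*Hiding a column.* Let $\Lambda(z)=\mu'(z)/\mu(z)$. The density of $P_1$ with respect to $P_0$ is $\frac1\kappa\sum_i\Lambda(z_i)$, where $z_1,\ldots,z_\kappa$ are the columns. Put $T=K^{1-\gamma/4}$ and $\theta=\mu'(\Lambda>T)$.

Split $\Lambda$ into $\Lambda\mathbf 1[\Lambda\le T]$ and $\Lambda\mathbf 1[\Lambda>T]$. Under $\mu$, the first part has mean $1-\theta$ and variance at most $T$. The second is nonnegative with mean $\theta$. Hence

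$$d(P_0,P_1)=\frac12E_{P_0}\Big|\frac1\kappa\sum_i\Lambda(z_i)-1\Big|\le\frac12\sqrt{\frac T\kappa}+\theta.$$

The first term tends to zero, since $r$ is fixed. To bound $\theta$ we consider two cases.

If $m\le\sqrt{\ln K}$, then $\Lambda\le\min(p,1-p)^{-m}\le T$ for large $K$, and so $\theta=0$.

Suppose that $m>\sqrt{\ln K}$, and let $z$ have $y$ ones. Since $\mu'$ is invariant under permutations, $\mu'(z)\le1/\binom my$. We use the standard estimate (Cover & Thomas, 2006, Theorem 11.1.4)

$$\binom my p^y(1-p)^{m-y}\ge\frac{e^{-m\,\mathrm{kl}(y/m\|p)}}{m+1},$$

which gives

$$\Lambda(z)\le(m+1)\,e^{m\,\mathrm{kl}(y/m\|p)}. \tag{8}$$

Under $\mu'$, the count $y$ is hypergeometric, with mean $m^2/n$ and variance at most $m/4$. Also $m/n\to a$ as $m\to\infty$. By Chebyshev's inequality and the continuity of $\mathrm{kl}(\cdot\|p)$ on $[0,1]$, the event

$$\mathrm{kl}(y/m\|p)\le\mathrm{kl}(a\|p)+\gamma D/8$$

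has probability tending to one, uniformly over $m>\sqrt{\ln K}$. On this event, (5) and the bound $m\le(1-\gamma)(\ln K)/D$ imply

$$m\,\mathrm{kl}(y/m\|p)\le(1-3\gamma/8)\ln K.$$

For large $K$ we also have $m+1\le K^{\gamma/8}$, so (8) gives $\Lambda(z)\le T$. Thus $\theta\to0$ uniformly.

For large $K$ the quantity in (7) is therefore below $1-\delta$. For at least one index $j$, the learner then fails with probability greater than $\delta$ on teacher $h_j$ in world $W_j$. □
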